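\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\rE}{\mathcal{E}}
\newcommand{\rP}{\mathcal{P}}
\newcommand{\rD}{\mathcal{D}}
\newcommand{\rF}{\mathcal{F}}
\newcommand{\con}{\mathbb{X}_\alpha}
\newcommand{\bX}{\overline{X}}
\newcommand{\bu}{\overline{u}}
\newcommand{\brho}{\overline{\rho}}
\newcommand{\bmu}{\overline{\mu}}
\newcommand{\sM}{\mathbf{M}}
\newcommand{\bM}{\overline{\mathbf{M}}}
\newcommand{\pM}{p_{\mathcal M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
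\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\smallskip\noindent\underline{\it #1}}
\DeclareMathOperator{\law}{Law}

\title{Mean-field limit of a consensus-based algorithm for multiplayer games\\ without growth conditions, and a sharp threshold in the number of players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Huang and Warnett \cite{HW} proved a mean-field estimate for a consensus-based algorithm with $N$ particles for each of $M$ players. There $M$ is fixed, and the costs are bounded or have matching upper and lower polynomial growth. We remove the growth condition: given enough initial moments, the rate $N^{-1/2}$ holds for as long as the mean-field dynamics exists. For isotropic and anisotropic noise we prove global existence under a weak condition on the interaction, which is automatic for a single objective. Without it, blow-up can occur. Under the assumptions of \cite{HW} we obtain the rate $N^{-1/2}$ for every moment that the initial laws possess. Finally, we show that the threshold for approximating all players at once up to time $T$ is $\log N=\sqrt{2\sigma^2T\log M}$, where $\sigma$ is the noise level.

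\section{Introduction}

\subsection{CBO for multiplayer games}

Consider a game in which player $m\in[M]:=\{1,\dots,M\}$, $M\ge2$, chooses $x_m\in\RR^d$ and pays $\rE_m(x_m;x_{-m})$, where $x_{-m}$ lists the choices of the others. A Nash equilibrium is a profile from which no single player gains by deviating. Chenchene, Huang and Qiu \cite{CHQ} search for such a profile by consensus-based optimization (CBO), a derivative-free method going back to \cite{PTTM,CCTT}.

For $\alpha>0$, a probability measure $\mu$ on $\RR^d$ and $y\in\RR^{(M-1)d}$, the weight and the consensus point are
\[
\omega_m(x;y):=e^{-\alpha\rE_m(x;y)},\qquad
\con^m(\mu,y):=\frac{\int x\,\omega_m(x;y)\dd\mu(x)}{\int\omega_m(x;y)\dd\mu(x)}.
\]
Player $m$ owns $N$ particles, with empirical measure $\rho^{m,N}_t$ and mean $\sM^m_t$. They evolve by
\begin{equation}\label{cbo}\tag{CBO}
\dd X^{m,i}_t=-\lambda(X^{m,i}_t-u^m_t)\dd t+\sigma D(X^{m,i}_t-u^m_t)\dd B^{m,i}_t,\qquad u^m_t:=\con^m(\rho^{m,N}_t,\sM^{-m}_t).
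\end{equation}
Here $\lambda,\sigma>0$, the $B^{m,i}$ are independent Brownian motions, and $D:\RR^d\to\RR^{d\times d}$ is Lipschitz. After rescaling $\sigma$, we assume that $D$ is $1$-Lipschitz for the operator norm. We call $D$ \emph{standard} if $D(x)=|x|\,\mathrm{id}$ (isotropic) or $D(x)=\mathrm{diag}(x)$ (anisotropic). The mean-field dynamics is
\begin{equation}\label{mf}\tag{MF CBO}
\dd\bX^m_t=-\lambda(\bX^m_t-\bu^m_t)\dd t+\sigma D(\bX^m_t-\bu^m_t)\dd B^m_t,\qquad \bu^m_t:=\con^m(\brho^m_t,\bM^{-m}_t),
\end{equation}
with $\brho^m_t:=\law(\bX^m_t)$ and $\bM^m_t:=\EE\bX^m_t$. For each $m$, the positions $X^{m,i}_0$ are i.i.d.\ with law $\rho^m_0$. All initial positions are independent of the Brownian motions. We write $\bX^{m,i}$ for the copy of $\bX^m$ that starts at $X_0^{m,i}$ and is driven by $B^{m,i}$.

\subsection{Motivation}

The convergence theorem of \cite{CHQ} concerns \eqref{mf}, so one needs to compare it with \eqref{cbo}. For a single objective, the limit $N\to\infty$ was justified by compactness in \cite{HQ}, and with a rate on an event of high probability in \cite{FKR}. Gerber, Hoffmann and Vaes \cite{GHV} obtained an unconditional rate. Huang and Warnett \cite{HW} carried this over to games, assuming that for some $s,\ell\ge0$ and all $z,z'\in\RR^{Md}$:
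\begin{enumerate}[label=(A\arabic*)]
\item $|\rE_m(z)-\rE_m(z')|\le C(1+|z|+|z'|)^s|z-z'|$;
\item $c^{-1}(|z|^\ell-G)\le\rE_m(z)\le c(|z|^\ell+G)$.
\end{enumerate}
Put $\pM:=s+2$ if $\ell=0$ and $\pM:=1$ otherwise. For initial laws with $q\ge4\vee2\pM$ moments and $p\le q/2$, \cite[Theorem 1.3]{HW} bounds the $L^p$ norm of $\sup_{t\le T}|X^{m,i}_t-\bX^{m,i}_t|$ by $CN^{-\gamma}$, where
\[
\gamma=\min\Big\{\frac12,\ \frac{q-p}{2p^2},\ \frac{q-(2\vee\pM)}{2(2\vee\pM)^2}\Big\}.
\]
Exponents of the same type appear for min-max problems with bounded cost in \cite{HW2}, and for other CBO variants in \cite{Haug}. Estimates uniform in time are known for bounded objectives and small noise \cite{GHKV}, for modified dynamics \cite{HK,CLS}, and for a two-player minimax scheme \cite{BDEZ}.

This paper addresses two restrictions of \cite{HW}. The first is (A2), which already excludes $x_1^2+x_2^4$ and the Rosenbrock function. It is used to bound the consensus point linearly by the moments of the particles, and the case of unequal growth exponents is left for future work in \cite[Remark 2.1 and Section 5.2]{GHV}. The second is that the constant depends on $M$ in an unspecified way, so the estimate does not say how many particles a large game requires.

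\subsection{Main Results}

Fix weights $a_{mj}\ge0$ with $\sum_{j\ne m}a_{mj}\le1$, and set $|y|_m:=\sum_{j\neq m}a_{mj}|y_j|$ and $\jb{x}:=1+|x|$. For fixed $M$ one may take $a_{mj}=1/(M-1)$, and then $|\cdot|_m$ is equivalent to the Euclidean norm. Our standing assumption is (B1). The other two are used only where stated. All are required for every $m$.
\begin{enumerate}[label=(B\arabic*)]
\item There is $\kappa\ge1$, and for each $R\ge1$ a constant $L_R$, such that whenever $|y|_m,|y'|_m\le R$ and $|x-x'|\le\jb{x}/2$,
\[
\omega_m(x;y)\le L_R,\qquad|\omega_m(x;y)-\omega_m(x';y')|\le L_R\jb{x}^{\kappa-2}\big(|x-x'|+|y-y'|_m\big),
\]
and $\omega_m(x;y)\ge1/L_R$ if in addition $|x|\le R$.
\item For each $R\ge1$ there is $\Lambda_R\ge1$ such that $\rE_m(x';y)\ge\rE_m(x;y)-\Lambda_R$ whenever $|x|\le R$ and $|x'|\ge\Lambda_R(1+|y|_m)$.
\item There is $\Lambda\ge1$ such that $\rE_m(x';y)\ge\rE_m(x;y)-\Lambda$ whenever $|x'|\ge\Lambda(1+|x|+|y|_m)$.
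\end{enumerate}

Assumption (B1) holds with $\kappa=s+2$ as soon as (A1) holds and $\rE_m(\cdot\,;y)$ is bounded below, locally uniformly in $y$. If (A2) holds with $\ell>0$, then $\omega_m$ decays faster than any power of $|x|$, and we may take $\kappa=1$. Comparing the two sides of (A2) gives (B3). Thus
\[
\text{(A1) and (A2)}\ \Longrightarrow\ \text{(B1) with $\kappa=\pM$, and (B3)},\qquad\qquad\text{(B3)}\ \Longrightarrow\ \text{(B2)}.
\]
Assumption (B2) is much weaker than (B3). It holds for $f_m(x)+g_m(x;y)$ whenever $f_m$ is continuous and bounded below and $g_m$ is bounded. It also holds for $f_m(x)+x\cdot A_my$ whenever $f_m$ is continuous and grows at least quadratically. No upper bound on $f_m$ is involved.

By the \emph{data} we mean $d,\lambda,\sigma,\alpha,\|D(0)\|,T,q$, the constants in the assumptions in force, and upper bounds on those moments of the $\rho^m_0$ that are assumed finite. The data do not include $M$, $N$ or the $a_{mj}$. For instance, if $\rE_m(x;y)=F(x;\sum_ja_{mj}y_j)$ with $F$ satisfying (A1) and (A2), then the constants in (B1) and (B3) depend only on $F$ and $\alpha$.

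\begin{theorem}[Existence, uniqueness and growth for \eqref{cbo}]\label{thm:cbo}
Under (B1), the system \eqref{cbo} has a unique global strong solution. If $\rho_0^m\in\rP_q(\RR^d)$ with $q\ge1$, then
\[
\Big\|\sup_{t\le T}\max_{i\in[N]}|X^{m,i}_t|\Big\|_q\le CN^{\frac1q+8\sigma^2T},
\]
where $C$ depends on the data but not on the costs.
\end{theorem}

\begin{theorem}[Existence and uniqueness for \eqref{mf}]\label{thm:mf}
Assume (B1) and $\rho^m_0\in\rP_q(\RR^d)$ with $q\ge2\vee\kappa$. Then \eqref{mf} has a unique maximal strong solution with continuous $\bu$, defined on an interval $[0,T_*)$ with $T_*>0$. If $T_*<\infty$, then $U_T:=\max_m\sup_{t\le T}|\bu^m_t|\to\infty$ as $T\uparrow T_*$. Moreover $T_*=\infty$, and $U_T$ is bounded in terms of the data, in each of these cases:
\begin{enumerate}[label=(\alph*)]
\item (B2) holds, $D$ is standard, and the $\rho^m_0$ have moments of all orders;
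\item (B3) holds.
\end{enumerate}
On the other hand, for every $\eps>0$ there is a two-player game satisfying (A1), (B1) and $|z|^2/3\le\rE_m(z)\le C(1+|z|^{2+2\eps})$, with standard noise and exponentially decaying initial laws, for which $T_*<\infty$.
\end{theorem}

Our main result is the following. Its last case uses the condition
\begin{equation}\label{exp}\tag{E}
\int e^{c_0|x|}\dd\rho^m_0(x)\le2\qquad\text{for some $c_0>0$ and all $m$.}
\end{equation}

\begin{theorem}[Mean-field limit of \eqref{cbo}]\label{thm:limit}
Assume (B1) and $\rho^m_0\in\rP_q(\RR^d)$ with $q\ge2\vee\kappa$. Let $T<T_*$ and $p>0$. Then
\[
\max_{m\in[M],\,i\in[N]}\Big(\EE\sup_{t\le T}|X^{m,i}_t-\bX^{m,i}_t|^p\Big)^{1/p}\le CN^{-1/2}
\]
in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item (B3) holds and $p\le q$;
\item $q>1+p\,(\frac32+8\sigma^2T)$;
\item \eqref{exp} holds and $\sqrt{2\sigma^2T\log M}\le\theta\log N$ for a fixed $\theta<1$.
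\end{enumerate}
The constant depends only on the data, on $p$, on an upper bound for $U_T$, on $M$ in case (ii), and on $\theta$ in case (iii).
\end{theorem}

\begin{remark}
Case (i) contains \cite[Theorem 1.3]{HW}. It replaces $\gamma$ by $\frac12$, the range $p\le q/2$ by $p\le q$, and the condition $q\ge4\vee2\pM$ by $q\ge2\vee\pM$. Its constant does not depend on $M$.

Cases (ii) and (iii) use no growth condition. By (ii) and Theorem \ref{thm:mf}(a), for standard noise and initial laws with all moments, (B1) and (B2) give the rate $N^{-1/2}$ for \emph{all} $p$ and $T$. Taking $\rE_m(x;y)=f(x)$ shows that, for standard noise, \cite[Theorem 2.6]{GHV} holds for every objective that is bounded below and satisfies (A1). The growth hypothesis (H2) of that paper can be deleted.
\end{remark}

\begin{remark}
The exponent $\frac12$ is optimal for $p\ge1$. For constant costs, the conditional expectation of $\frac1N\sum_i(X^{m,i}_T-\bX^{m,i}_T)$ given the initial positions is $(1-e^{-\lambda T})(\sM^m_0-\bM^m_0)$. This has order $N^{-1/2}$ unless $\rho_0^m$ is a Dirac mass. The restriction $T<T_*$ is also needed: if $T_*<\infty$, then Proposition \ref{prop:dev} implies that $\max_m\sup_{t\le T_*}|u^m_t|\to\infty$ in probability. We do not know whether the moment condition in (ii) is optimal, and we make no claim of uniformity in $T$ or $\alpha$.
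\end{remark}

Theorem \ref{thm:limit} treats one player at a time. An equilibrium involves all of them, so we also consider the error of the worst player,
\[
\rD_N:=\max_{m\in[M]}\sup_{t\le T}\Big(|u^m_t-\bu^m_t|+|\sM^m_t-\bM^m_t|\Big).
\]

\begin{theorem}[Threshold in the number of players]\label{thm:players}
For each $N$ consider a game with $M_N$ players, standard noise and independent initial positions. Assume (B1), \eqref{exp} and $\operatorname{Var}(\rho^m_0)\ge c_1>0$, with data and $c_1$ independent of $N$. Assume also that $T<T_*$ and that $U_T$ is bounded in $N$; this is automatic under (B2). Suppose that
\[
\frac{\sqrt{2\sigma^2T\log M_N}}{\log N}\longrightarrow\theta\in[0,\infty].
\]
If $\theta<1$, then
\[
\frac{\log\rD_N}{\log N}\longrightarrow-\min\Big\{\frac12,\,1-\theta\Big\}\qquad\text{in probability.}
\]
If $\theta>1$, then there is $b_0>0$ such that $\PP(\rD_N\ge b_0)\to1$.
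\end{theorem}

So the number of particles needed per player is $\exp\big((1+o(1))\sqrt{2\sigma^2T\log M}\big)$, whatever the costs are. This is smaller than every power of $M$ and larger than every power of $\log M$. The reason is that multiplicative noise produces log-normal outliers, and one outlier can move a mean $\sM^m$.

\begin{remark}[Related ideas]
We use the synchronous coupling of \cite{Sz} and, as in \cite{GHV}, a stability estimate in which only one measure is controlled. Stopping times were applied to CBO in \cite{KST,GHV}. A truncation approach to well-posedness is given in \cite{Baldi}, and maximal solutions of McKean--Vlasov equations are studied in \cite{HLS}. Bounding the mass of a ball from below with a test function is an idea of \cite{FKR}; our ball shrinks in time, like the parabolic barriers of \cite{KS}. For a single objective, Sun \cite[Appendix A.2]{Sun} proves global continuation of the limit equation and also uses a lower bound on the transition law. We therefore claim no novelty for that general strategy in Theorem \ref{thm:mf}(a). The two transitions in Theorem \ref{thm:players} are analogous to those for sums of random exponentials \cite{BBM}.
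\end{remark}

\subsection{Notation}

We write $\rP_q(\RR^d)$ for the probability measures with finite $q$-th moment, $W_q$ for the Wasserstein distance, and $\mu(f):=\int f\dd\mu$. The closed ball of radius $R$ about the origin is $\BB_R$. The norm of $L^q(\PP)$ is $\|\cdot\|_q$, and $\rF_0$ is generated by the initial positions. Constants $C$ may change from line to line and depend on the data. Local martingales $n$ are continuous and start at $0$, and $[n]$ is the quadratic variation. We often use the exponential inequality \cite[Chapter IV]{RY}
\begin{equation}\label{mart}
\PP\big(n_t\ge z\text{ and }[n]_t\le v\text{ for some }t\ \big|\ \rF_0\big)\le e^{-z^2/(2v)},\qquad z,v>0.
\end{equation}
Finally, we set
\[
\phi_m(x;y):=(1,x)\,\omega_m(x;y)\in\RR^{1+d},\qquad g_r(\xi):=\min\{\xi,\,r\xi^\kappa\}\quad(r>0,\ \xi\ge0).
\]
The function $g_r$ is increasing and $\kappa$-Lipschitz.

\subsection{Paper structure}

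Section \ref{sec:lemmas} collects the auxiliary estimates. Sections \ref{sec:cbo} to \ref{sec:players} contain the proofs of Theorems \ref{thm:cbo}, \ref{thm:mf}, \ref{thm:limit} and \ref{thm:players}, in this order. Assumption (B1) is in force throughout.

\section{Necessary Lemmas}\label{sec:lemmas}

\subsection{Stability estimate for the weighted mean}

\begin{lemma}\label{lem:stab}
For $R\ge1$ there is $C$ with the following property. Let $\mu(\jb{\cdot})\le R$ and $|y|_m\le R$. Then $|\con^m(\mu,y)|\le C$. Moreover, let $y'$ be arbitrary, let $\pi$ be a coupling of $\tilde\mu,\nu\in\rP_1(\RR^d)$, and put $h(x,x'):=|x-x'|+|y-y'|_m$. Then for every $r>0$,
\begin{equation}\label{stab}
1\wedge|\con^m(\nu,y')-\con^m(\mu,y)|\le C\Big(\big|(\tilde\mu-\mu)(\phi_m(\cdot\,;y))\big|+\pi(h)+\tilde\mu\big(g_r(\jb{\cdot})\big)+\pi\big(g_r(h/r)\big)\Big).
\end{equation}
If $r\ge\pi(h^\kappa)^{1/\kappa}$, then the second and fourth terms in the bracket are at most $r$.
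\end{lemma}

\begin{proof}
Let $L:=L_{2R}$. Since $\mu(\BB_{2R})\ge\frac12$, the vector $v:=\mu(\phi_m(\cdot\,;y))$ has first entry at least $1/(2L)$ and norm at most $LR$. This gives the first claim. It also shows that $(a,b)\mapsto b/a$ is $C$-Lipschitz on the ball of radius $1/(4L)$ about $v$. Hence the left side of \eqref{stab} is at most $C|\nu(\phi_m(\cdot\,;y'))-v|$.

We may assume $|y-y'|_m\le1$, as otherwise $\pi(h)>1$. Then
\begin{equation}\label{pointwise}
\begin{split}
|\phi_m(x';y')-\phi_m(x;y)|&\le L|x-x'|+\jb{x}\,|\omega_m(x';y')-\omega_m(x;y)|\\
&\le3Lh+L\min\{\jb{x},\jb{x}^{\kappa-1}h\}.
\end{split}
\end{equation}
Indeed, the last term of the first line never exceeds $L\jb{x}$. This is at most $2Lh$ if $|x-x'|>\jb{x}/2$, and in the other case (B1) applies. The minimum in \eqref{pointwise} is at most $g_r(\jb{x}\vee h/r)\le g_r(\jb{x})+g_r(h/r)$. Integrating against $\pi$ proves \eqref{stab}. The last claim follows from $g_r(h/r)\le r^{1-\kappa}h^\kappa$.
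\end{proof}

Take $\tilde\mu=\mu$, an optimal coupling, and $r\downarrow\pi(h^\kappa)^{1/\kappa}$. When both consensus points are bounded, the truncation at $1$ can be dropped, and we obtain the following.

\begin{corollary}\label{cor:lip}
If $\mu(\jb{\cdot}^\kappa)$, $\nu(\jb{\cdot}^\kappa)$, $|y|_m$ and $|y'|_m$ are at most $R$, then
\[
|\con^m(\nu,y')-\con^m(\mu,y)|\le C_R\big(W_\kappa(\mu,\nu)+|y-y'|_m\big).
\]
\end{corollary}

\subsection{Bounds on the normalized weight}

\begin{lemma}\label{lem:weight}
Let $\mu\in\rP_1(\RR^d)$ and $\hat\omega:=\omega_m(\cdot\,;y)/\mu(\omega_m(\cdot\,;y))$. Under (B2),
\[
\hat\omega(x')\le e^{\alpha\Lambda_R}/\mu(\BB_R)\qquad\text{for }|x'|\ge\Lambda_R(1+|y|_m).
\]
Under (B3), we have $|\con^m(\mu,y)|\le C(1+|y|_m+\mu(|\cdot|))$.
\end{lemma}

\begin{proof}
For the first claim, integrate $\omega_m(x';y)\le e^{\alpha\Lambda_R}\omega_m(x;y)$ over $x\in\BB_R$. Under (B3), the same argument with $R:=1+2\mu(|\cdot|)$ gives $\hat\omega\le2e^{\alpha\Lambda}$ outside the ball of radius $\Lambda(1+R+|y|_m)$. Now split $\int|x|\hat\omega\dd\mu$ at that radius.
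\end{proof}

\subsection{Moment and tail estimates}

For a continuous adapted process $u$, let $Y^u$ solve
\begin{equation}\label{lin}
\dd Y_t=-\lambda(Y_t-u_t)\dd t+\sigma D(Y_t-u_t)\dd B_t,
\end{equation}
with an initial value $Y_0$ that does not depend on $u$. The coefficients are globally Lipschitz in $(Y,u)$. So for $p\ge2$, $t\le T$ and any stopping time $\tau$, the Burkholder--Davis--Gundy and Gr\"onwall inequalities give
\begin{align}
\EE\sup_{s\le t}|Y^u_s|^p&\le C\Big(1+\EE|Y_0|^p+\int_0^t\EE|u_s|^p\dd s\Big),\label{mom}\\
\EE\sup_{s\le t\wedge\tau}|Y^u_s-Y^v_s|^p&\le C\int_0^t\EE\big[|u_s-v_s|^p\one_{s<\tau}\big]\dd s.\label{diff}
\end{align}
If $|u|\le U$, they also give
\begin{equation}\label{holder}
\|Y^u_t-Y^u_s\|_p\le C(1+U+\|Y_0\|_p)\,|t-s|^{1/2}.
\end{equation}

\begin{lemma}[Log-normal tails]\label{lem:tail}
Let $A\ge1$ and $\eps\in(0,1)$. Suppose that $\dd Y=b\dd t+\Sigma\dd B$ up to a stopping time $\tau\le T$, with $|b|\le A\jb{Y}$ and $\|\Sigma\|\le\sigma(A+|Y|)$. Then there is $C=C(A,\eps,d,\sigma,T)$ such that for all $z>0$,
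\[
\PP\Big(\sup_{t\le\tau}\jb{Y_t}\ge C\jb{Y_0}e^z\Big)\le\exp\Big(-\frac{z^2}{2(1+\eps)\sigma^2T}\Big).
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $(A+|Y|)^2\le(1+\eps)(A^2/\eps+|Y|^2)$. Hence $\frac12\log(A^2/\eps+|Y|^2)$ has bounded drift, and its martingale part satisfies $\dd[n]\le(1+\eps)\sigma^2\dd t$. Apply \eqref{mart}.
\end{proof}

\subsection{Mass near the origin}

The next lemma shows that a consensus point of size $U$ can deplete a fixed ball only by a power of $U$.

\begin{lemma}\label{lem:mass}
Let $D$ be standard, and let $u$ be deterministic and continuous with $|u|\le U$ on $[0,t]$, where $t\le T$ and $U\ge2$. If $R\ge1$ and $\PP(|Y_0|\le R/2)\ge\frac12$, then
\[
\PP\big(|Y^u_t|\le\sqrt d\,R\big)\ge U^{-\beta},\qquad\beta=\beta(d,\lambda,\sigma,T)>0.
\]
\end{lemma}

\begin{proof}
Consider isotropic noise first. Solve backwards in time
\[
\dot a_s=-\chi_sa_s,\qquad\chi_s:=(|u_s|/a_s-1)_+^2,\qquad a_t=R.
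\]
Then $R\le a_s\le R\vee U$, so that $\int_0^t\chi_s\dd s=\log(a_0/R)\le\log U$. Put $z:=1-|x|^2/a_s^2$ and $\varphi(s,x):=z_+^3$. This is a $C^{1,2}$ function with compact support in $x$.

Where $z>0$, the quantity $v:=|x-u_s|/a_s$ satisfies $\sqrt{\chi_s}\le v\le\sqrt{\chi_s}+2$. Thus $\partial_sz=-2(1-z)\chi_s\ge-2v^2$. With $\mathcal L_s$ the generator of \eqref{lin}, we find
\begin{align*}
(\partial_s+\mathcal L_s)\varphi&\ge-6v^2z^2-6\lambda vz^2+12\sigma^2v^2z(1-z)-3d\sigma^2v^2z^2\\
&\ge z\big(12\sigma^2v^2-Cv(1+v)z\big)\ \ge\ -C(1+v)^2z^3\ \ge\ -C(1+\chi_s)\varphi,
\end{align*}
where the third step is Young's inequality. It\^o's formula now gives, on $\{|Y_0|\le R/2\}$,
\[
\PP(|Y^u_t|\le R\mid Y_0)\ge\EE[\varphi(t,Y^u_t)\mid Y_0]\ge e^{-CT}U^{-C}\varphi(0,Y_0)\ge(3/4)^3e^{-CT}U^{-C}.
\]
For anisotropic noise, the coordinates are independent given $Y_0$, and each has the generator of the isotropic equation in dimension one. We multiply the $d$ resulting bounds. In both cases, the constant factors are absorbed into $U^{-\beta}$ because $U\ge2$.
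\end{proof}

\subsection{Sampling error for i.i.d.\ copies}

Here, and in Sections \ref{sec:limit} and \ref{sec:players}, we are given a solution of \eqref{mf} on $[0,T]$ with $q\ge2\vee\kappa$ initial moments, and constants may depend on an upper bound for $U_T$. From \eqref{mom}, \eqref{holder}, Corollary \ref{cor:lip} and $\frac{\mathrm d}{\mathrm dt}\bM^m=-\lambda(\bM^m-\bu^m)$ we have
\begin{equation}\label{reg}
\Big\|\sup_{t\le T}\jb{\bX^m_t}\Big\|_q\le C,\qquad\|\bX^m_t-\bX^m_s\|_q+|\bu^m_t-\bu^m_s|\le C|t-s|^{1/2},\qquad|\bM^m_t-\bM^m_s|\le C|t-s|.
\end{equation}
Let $\bmu^m_t$ be the empirical measure of the $\bX^{m,i}_t$, and define
\[
\eta^m_t(r):=\big|(\bmu^m_t-\brho^m_t)(\mathrm{id})\big|+\big|(\bmu^m_t-\brho^m_t)\big(\phi_m(\cdot\,;\bM^{-m}_t)\big)\big|+\big|(\bmu^m_t-\brho^m_t)\big(g_r(\jb{\cdot})\big)\big|.
\]

\begin{lemma}\label{lem:sample}
\begin{enumerate}[label=(\alph*)]
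\item For $t\le T$ we have $\|\sup_{r>0}\eta^m_t(r)\|_q\le CN^{-1/2}$.
\item Let $\frac12\le\vartheta<1$, $0<\eps<1-\vartheta$ and $r_0:=N^{\vartheta-1+\eps}$. Then, with $C$ depending also on $\vartheta$ and $\eps$,
\[
\PP\Big(\sup_{t\le T}\eta^m_t(r_0)>r_0,\ \ \max_i\sup_{t\le T}\jb{\bX^{m,i}_t}\le N^\vartheta\Big)\le Ce^{-N^\eps/C}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first two terms are bounded by the Marcinkiewicz--Zygmund inequality. For the third, let $\xi_i:=\jb{\bX^{m,i}_t}$. Since $g_r(\xi)=\int_0^1\xi\,\one_{\{r\xi^{\kappa-1}>v\}}\dd v$, the third term is bounded, for every $r$, by
\[
Z:=\sup_{a\ge0}\Big|\frac1N\sum_i\xi_i\one_{\xi_i>a}-\EE[\xi_1\one_{\xi_1>a}]\Big|.
\]
Symmetrization with independent random signs $\epsilon_i$ gives $\|Z\|_q\le\frac2N\|\sup_a|\sum_i\epsilon_i\xi_i\one_{\xi_i>a}|\|_q$. Condition on the $\xi_i$ and arrange them in decreasing order. The sums are then partial sums of a martingale. By the inequalities of Doob and Khintchine,
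\[
\|Z\|_q\le\frac CN\Big\|\Big(\sum_i\xi_i^2\Big)^{1/2}\Big\|_q\le CN^{-1/2}.
\]

(b) We may take $N$ large. Let $f(t,x)$ be one of the $2d+2$ scalar test functions in $\eta^m_t(r_0)$. By \eqref{pointwise} and \eqref{reg},
\[
|f(t,x)|\le C\jb{x},\qquad|f(t,x)-f(t',x')|\le C\jb{x}^{\kappa-1}(|t-t'|+|x-x'|).
\]
For fixed $t$, the variables $f(t,\bX^{m,i}_t)\one_{\xi_i\le N^\vartheta}$ are i.i.d., bounded by $CN^\vartheta$, and have variance at most $C$. The truncation changes their mean by at most $CN^{-\vartheta}\le CN^{-\eps}r_0$. By Bernstein's inequality, their average deviates from its mean by more than $r_0/(4d+4)$ with probability at most
\[
2\exp\Big(-\frac{Nr_0^2}{C(1+N^\vartheta r_0)}\Big)\le2e^{-N^\eps/C}.
\]
We use this at each point of a uniform grid in $[0,T]$ with mesh of order $N^{-2\kappa-3}$.

It remains to fill in the grid. While $\jb{\bX^{m,i}}\le N$, its drift and diffusion coefficients are at most $CN$. By \eqref{mart}, it then moves by more than $CN^{-\kappa}$ within a given cell with probability at most $Ce^{-N/C}$. If no particle does so, then $\bmu^m_t(f(t,\cdot))$ varies by at most $C/N$ on each cell. So does $\brho^m_t(f(t,\cdot))$, by H\"older's inequality and \eqref{reg}. Altogether $\sup_t\eta^m_t(r_0)\le r_0/2+CN^{-\eps}r_0\le r_0$. The number of discarded events is polynomial in $N$, and the claim follows.
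\end{proof}

\section{Proof of Theorem \ref{thm:cbo}}\label{sec:cbo}

By (B1) the coefficients of \eqref{cbo} are locally Lipschitz, so there is a unique strong solution up to an explosion time. From here on we use only that $u^m_t$ is a convex combination of the particles of player $m$.

Fix $m$, drop it from the notation, and set
\[
k:=2+\log N,\qquad A:=1+10\|D(0)\|,\qquad Q_t:=\Big(A^k+\sum_i|X^i_t|^k\Big)^{1/k},\qquad z_i:=\frac{|X^i_t|}{Q_t}.
\]
Then $|u_t|\le Q_t$ and $\|D(X^i_t-u_t)\|\le(z_i+1.1)Q_t$. Since $\sum_iz_i^k\le1$, H\"older's inequality gives $\sum_iz_i^{k-j}\le N^{j/k}\le e^j$ for $j=1,2$. By It\^o's formula and the concavity of the logarithm,
\begin{align*}
\dd\log Q_t&\le\Big(\lambda\sum_iz_i^{k-1}+\frac{\sigma^2}2(k+d-2)\sum_iz_i^{k-2}(z_i+1.1)^2\Big)\dd t+\dd n_t\\
&\le\big(e\lambda+8\sigma^2(d+\log N)\big)\dd t+\dd n_t,
\end{align*}
because $(1+1.1e)^2<16$. The martingale part satisfies $\dd[n]_t\le\sigma^2\sum_iz_i^{2k-2}(2.1)^2\dd t\le5\sigma^2\dd t$. Hence there is no explosion, and
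\[
\sup_{t\le T}Q_t\le CN^{8\sigma^2T}Q_0\exp\Big(\sup_{t\le T}n_t\Big).
\]
By \eqref{mart}, the $q$-th moment of the last factor given $\rF_0$ is at most $C$. Finally $Q_0\le A+e\max_i|X^i_0|$, so $\|Q_0\|_q\le CN^{1/q}$. \qed

\section{Proof of Theorem \ref{thm:mf}}\label{sec:mf}

\step{The maximal solution.} For $u\in C([0,T],\RR^d)^M$, let $Y^m$ solve \eqref{lin} with input $u^m$ and initial law $\rho^m_0$. Define $\mathcal T(u)^m_t:=\con^m(\law(Y^m_t),\EE Y^{-m}_t)$. Suppose that all components of $u$ and $v$ take values in $\BB_R$. By \eqref{mom}--\eqref{holder} and Corollary \ref{cor:lip}, $\mathcal T(u)$ is continuous and
\begin{equation}\label{volterra}
\max_m|\mathcal T(u)^m_t-\mathcal T(v)^m_t|^q\le C_R\int_0^t\max_m|u^m_s-v^m_s|^q\dd s.
\end{equation}
Compose $\mathcal T$ with the projection of each component onto $\BB_R$. Some iterate of this map is a contraction, so the map has a unique fixed point on every interval $[0,T]$. The fixed point yields a solution of \eqref{mf} until the first time $T_R$ at which a component has norm $R$, and $T_R>0$ for large $R$. By \eqref{volterra} and Gr\"onwall's inequality, two solutions agree wherever both are defined. Thus $T_*:=\lim_{R\to\infty}T_R$ has the stated properties.

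\step{Global existence in case (a).} Fix $T$, and choose $R\ge1$ with $\rho^m_0(\BB_{R/2})\ge\frac12$ for all $m$. We claim that there is $\delta>0$, depending only on the data, with this property: if $t_0<T\wedge T_*$ and $U_{t_0}\le U'$, then $\bu$ is bounded on $[0,(t_0+\delta)\wedge T]\cap[0,T_*)$ in terms of $U'$ and the data. Since $U_0\le C$ by Lemma \ref{lem:stab}, finitely many applications of the claim prove (a).

Let $U>U'\vee2$, and suppose that $\max_m|\bu^m|$ first reaches $U$ at a time $t_1\in(t_0,T]$. Let $s\in[t_0,t_1]$ and $\Lambda':=\Lambda_{\sqrt dR}$. By Lemmas \ref{lem:mass} and \ref{lem:weight}, the normalized weight $\hat\omega$ of $(\brho^m_s,\bM^{-m}_s)$ satisfies
\[
\hat\omega(x)\le H:=e^{\alpha\Lambda'}U^\beta\qquad\text{for }|x|\ge\Lambda'(1+|\bM^{-m}_s|_m).
\]
Let $A_m:=\{|\bX^m_{t_0}|\le\sqrt U\}$. By \eqref{mom}, every moment of $\bX^m_{t_0}$ is bounded in terms of $U'$, and $\|\bX^m_s\|_2\le CU$. Therefore $\PP(A_m^c)\le C(U')U^{-2\beta-4}$, and
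\[
H\,\EE\big[|\bX^m_s|\one_{A_m^c}\big]\le C(U')/U\le1
\]
once $U$ exceeds a bound depending on $U'$ and the data. We assume this from now on.

Put $k:=2+\log H$ and $K_s:=1\vee\max_m\|\bX^m_s\one_{A_m}\|_k$. Then $|\bM^j_s|\le2K_s$ for all $j$. We split $\EE[\hat\omega(\bX^m_s)|\bX^m_s|]$ into three parts: the ball above, its complement on $A_m^c$, and its complement on $A_m$. On the last part we use H\"older's inequality for the probability measure $\hat\omega(\bX^m_s)\dd\PP$. This gives
\begin{equation}\label{uK}
|\bu^m_s|\le\Lambda'(1+2K_s)+1+H^{1/k}K_s\le CK_s.
\end{equation}
The event $A_m$ is determined at time $t_0$. So It\^o's formula for $|x|^k$, together with \eqref{uK}, yields
\[
K_s^k\le U^{k/2}+Ck^2\int_{t_0}^sK_{s'}^k\dd s',\qquad\text{and hence}\qquad K_s\le\sqrt U\,e^{Ck(s-t_0)}.
\]
Since $k\le C\log U$, evaluating \eqref{uK} at $t_1$ gives $U\le C_0U^{1/2+C_0(t_1-t_0)}$, where $C_0$ depends only on the data. Set $\delta:=1/(4C_0)$. If $t_1\le t_0+\delta$, then $U\le C_0^4$. So a sufficiently large level $U$ cannot be reached by time $(t_0+\delta)\wedge T$, which proves the claim.

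\step{Global existence in case (b).} Lemma \ref{lem:weight} and \eqref{mom} give $U_t^2\le C(1+\int_0^tU_s^2\dd s)$ for $t<T\wedge T_*$. We conclude by Gr\"onwall's inequality.

\step{Blow-up.} Take $M=2$, $d=1$ and $D(x)=x$, and let both initial laws have density $\frac12e^{-|x|}$. For $A\ge4$ set
\[
\rE_1(x;y)=\rE_2(x;y):=(x-b(y))^2+b(y)^2,\qquad b(y):=A(1+y^2)^{(1+\eps)/2}.
\]
These costs satisfy (A1), (B1) and the stated bounds. Suppose that $T_*>1$. In this step, $t\le1$ and constants do not depend on $A$.

By uniqueness, the two players have the same consensus point $\bu_t$ and the same mean $y_t$. These satisfy $\dot y=\lambda(\bu-y)$ and $y_0=0$. Write $b_t:=b(y_t)$ and $b^*_t:=\max_{s\le t}b_s$. The equation for $\bX$ is linear, so $\bX_t=G_t\bX_0+H_t$, where $G_t=e^{\sigma B_t-(\lambda+\sigma^2/2)t}$ and $H$ is the solution started at $0$. By \eqref{mom}, with probability at least $\frac12$ we have $|\log G_t|\le C$ and $|H_t|\le C(1+U_t)$. Conditioning on $B$, we get
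\[
Z_t:=\EE e^{-\alpha(\bX_t-b_t)^2}\ge e^{-\alpha}\,\PP(|\bX_t-b_t|\le1)\ge e^{-C(b_t+U_t)}.
\]
Under the reweighted law, whose mean is $\bu_t$, the function $e^{\alpha(x-b_t)^2}$ has integral $1/Z_t$. Jensen's inequality therefore gives $|\bu_t-b_t|^2\le C(b_t+U_t)$. It follows that $U_t\le Cb^*_t$, and then that $|\bu_t-b_t|\le C\sqrt{b^*_t}$.

As long as $y$ is nondecreasing, we have $b^*_t=b_t\ge A$. For large $A$ this implies $\bu_t\ge\frac34b_t$, while $y_t\le\frac14b_t$. Hence $\dot y\ge\frac\lambda2b(y)>0$, and by continuity this persists on all of $[0,1]$. Integrating, we obtain
\[
1\le\frac2{\lambda A}\int_0^\infty(1+y^2)^{-(1+\eps)/2}\dd y,
\]
which is false for large $A$. Thus $T_*\le1$. \qed

\smallskip
This game satisfies (B2) with $|y|_m^{1+\eps}$ in place of $|y|_m$. So the linear dependence on $|y|_m$ in (B2) cannot be relaxed to a larger power.

\section{Proof of Theorem \ref{thm:limit}}\label{sec:limit}

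Write $\Delta^{m,i}:=X^{m,i}-\bX^{m,i}$. We always apply Lemma \ref{lem:stab} with
\begin{equation}\label{choice}
\mu=\brho^m_t,\qquad y=\bM^{-m}_t,\qquad y'=\sM^{-m}_t,\qquad\pi=\frac1N\sum_i\delta_{(\bX^{m,i}_t,X^{m,i}_t)},
\end{equation}
so that the left side of \eqref{stab} is $1\wedge|u^m_t-\bu^m_t|$. The lemma gives no control once the consensus error exceeds $1$. The following proposition shows that this is rare, and Theorem \ref{thm:cbo} bounds the particles when it does happen.

\begin{proposition}\label{prop:dev}
Let $\frac12\le\vartheta<1$ and $0<\eps<1-\vartheta$. There is $C$, independent of $M$ and $N$, such that
\[
\PP\big(\rD_N>CN^{\vartheta-1+\eps}\big)\le CMN^{1-q\vartheta}.
\]
Under \eqref{exp}, the right side can be replaced by $CM\Pi_N$, where
\[
\Pi_N:=\exp\Big(-\frac{(1-\eps)\vartheta^2\log^2N}{2\sigma^2T}\Big).
\]
\end{proposition}

\begin{proof}
We may take $N$ large. Let $r_0:=N^{\vartheta-1+\eps}\le1$ and $r_t:=r_0e^{\Gamma t}$, with $\Gamma>0$ chosen below. Define
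\[
V^{m,i}_t:=\frac{\Delta^{m,i}_t}{r_t},\qquad\zeta^{m,i}:=\sqrt{1+|V^{m,i}|^2},\qquad\Psi(\zeta):=\frac1{\zeta^{-\kappa}+r_0\zeta^{-1}},\qquad S^m:=\frac1N\sum_i\Psi(\zeta^{m,i}),
\]
and $S_*:=2^{\kappa+1}+1$. For $\zeta\ge1$ we have
\begin{equation}\label{psi}
\zeta\le g_{r_0}(\zeta)/r_0\le2\Psi(\zeta),\qquad\Psi(\zeta)\le\min\{\zeta^\kappa,\zeta/r_0\}.
\end{equation}

\step{A deterministic implication.} Suppose that at some time $t$ we have $S^m_t\le S_*$ and $\eta^m_t(r_0)\le r_0$ for all $m$. By \eqref{psi},
\begin{equation}\label{means}
|\sM^m_t-\bM^m_t|\le\frac1N\sum_i|\Delta^{m,i}_t|+r_0\le(2S_*+1)r_t\qquad\text{for all }m.
\end{equation}
So, for the choice \eqref{choice}, the value of $h$ at the $i$-th pair is at most $(2S_*+2)r_t\zeta^{m,i}_t$. Note that $g_{r_t}(c\xi)\le c^\kappa(r_t/r_0)g_{r_0}(\xi)$ for $c\ge1$, and that $\bmu^m_t(g_{r_0}(\jb{\cdot}))\le r_0\brho^m_t(\jb{\cdot}^\kappa)+r_0$. Together with \eqref{psi}, this shows that each term on the right of \eqref{stab}, with $r=r_t$, is at most $Cr_t$. Hence
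\begin{equation}\label{closing}
1\wedge|u^m_t-\bu^m_t|\le C_1r_t\qquad\text{for all }m,
\end{equation}
where $C_1$ \emph{does not depend on $\Gamma$}.

\step{A stopping time.} Put $K:=2C_1$. Let $\tau$ be the minimum of $T$ and the first time at which, for some $m$ and $i$,
\begin{equation}\label{three}
|u^m_t-\bu^m_t|\ge Kr_t,\qquad\text{or}\qquad\zeta^{m,i}_t\ge N^\vartheta,\qquad\text{or}\qquad S^m_t\ge S_*.
\end{equation}
Before $\tau$, each $V=V^{m,i}$ satisfies $V_0=0$ and
\[
\dd V=\big(-(\lambda+\Gamma)V+b\big)\dd t+\Sigma\dd B^{m,i},\qquad|b|\le\lambda K,\qquad\|\Sigma\|\le\sigma(K+|V|).
\]
Thus $\log\zeta$ has drift at most $C_K-\Gamma|V|^2/\zeta^2$, and its quadratic variation grows at rate at most $C_K$. Here $C_K$ does not depend on $\Gamma$.

The function $F(l):=\Psi(e^l)$ is log-concave and $1\le F'/F\le\kappa$, so that $F''\le\kappa^2F$. By It\^o's formula, $\Psi(\zeta)$ has drift at most $(C_K'-\Gamma|V|^2/\zeta^2)\Psi(\zeta)$, again with $C_K'$ independent of $\Gamma$. We now fix $\Gamma:=4C_K'$. Distinguishing $|V|\ge1$ from $|V|<1$ shows that $\Psi(\zeta)|V|^2/\zeta^2\ge\frac12(\Psi(\zeta)-2^\kappa)$. Averaging over $i$, we obtain before $\tau$
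\[
\dd S^m\le\frac\Gamma4\big(2^{\kappa+1}-S^m\big)\dd t+\dd n^m,\qquad\frac{\dd[n^m]}{\dd t}\le\frac C{N^2}\sum_i\Psi(\zeta^{m,i})^2\le CN^{-\eps}.
\]
The last bound uses the independence of the Brownian motions, $\Psi(\zeta^{m,i})\le N^\vartheta/r_0=N^{1-\eps}$, and $S^m\le S_*$.

Since $S^m_0\le1$, the event $S^m_\tau\ge S_*$ forces $\int_0^\tau e^{\Gamma s/4}\dd n^m_s\ge1$. By \eqref{mart}, it has probability at most $e^{-N^\eps/C}$. Also, Lemma \ref{lem:tail} with $\eps/2$ in place of $\eps$ gives $N\,\PP(\zeta^{m,i}_\tau\ge N^\vartheta)\le C\Pi_N$.

\step{Conclusion.} By these two bounds and Lemma \ref{lem:sample}(b), outside an event of probability at most
\begin{equation}\label{bad}
CM\Pi_N+MN\max_m\PP\Big(\sup_{t\le T}\jb{\bX^m_t}>N^\vartheta\Big)
\end{equation}
neither the second nor the third alternative in \eqref{three} holds at $\tau$, and $\sup_{t\le T}\eta^m_t(r_0)\le r_0$ for all $m$. Then \eqref{means} and \eqref{closing} hold on $[0,\tau]$. For large $N$ we have $C_1r_T<1$, so \eqref{closing} rules out the first alternative as well. By continuity $\tau=T$, and $\rD_N\le Cr_0$.

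By Markov's inequality and \eqref{reg}, the quantity \eqref{bad} is at most $CMN^{1-q\vartheta}$. Under \eqref{exp}, we have $\PP(|\bX^m_0|>\log^3N)\le2e^{-c_0\log^3N}$. Lemma \ref{lem:tail}, with $\eps/2$ and $z=\vartheta\log N-O(\log\log N)$, then bounds \eqref{bad} by $CM\Pi_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
In case (iii) all moments are finite, and we take $q:=2p\vee2\vee\kappa$.

\step{The estimate up to an exit time.} Define
\[
\chi^m_t:=\Big(\frac1N\sum_i|\Delta^{m,i}_t|^q\Big)^{1/q}+\sup_{r>0}\eta^m_t(r),\qquad\Theta^m_t:=\chi^m_t+\sum_{j\ne m}a_{mj}\chi^j_t.
\]
Since $|\sM^j_t-\bM^j_t|\le\chi^j_t$ and $\kappa\le q$, the choice \eqref{choice} gives $\pi(h^\kappa)^{1/\kappa}\le\Theta^m_t$. Moreover $\bmu^m_t(g_r(\jb{\cdot}))\le Cr+\chi^m_t$ for all $r>0$. Letting $r\downarrow\Theta^m_t$ in Lemma \ref{lem:stab}, we get
\begin{equation}\label{master}
1\wedge|u^m_t-\bu^m_t|\le C\Theta^m_t.
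\end{equation}

In case (i), note that $g_1(\jb{x})=\jb{x}$, so $\rho^{m,N}_t(|\cdot|)\le C+\chi^m_t$. Lemma \ref{lem:weight} then gives $|u^m_t-\bu^m_t|\le C(1+\Theta^m_t)$. Combined with \eqref{master}, this yields $|u^m_t-\bu^m_t|\le C\Theta^m_t$, and we set $\tau:=T$. In cases (ii) and (iii) we set
\[
\tau:=T\wedge\inf\big\{t:\max_m|u^m_t-\bu^m_t|\ge1\big\}.
\]
In every case $|u^m_t-\bu^m_t|\le C\Theta^m_t$ for $t<\tau$.

Let $E(t):=\max_{m,i}\EE\sup_{s\le t\wedge\tau}|\Delta^{m,i}_s|^q$, which is finite by Theorem \ref{thm:cbo} and \eqref{reg}. Minkowski's inequality, Lemma \ref{lem:sample}(a) and $\sum_ja_{mj}\le1$ give
\[
\|\Theta^m_t\one_{t<\tau}\|_q\le2E(t)^{1/q}+CN^{-1/2}.
\]
By \eqref{diff}, $E(t)\le C\int_0^t(E(s)+N^{-q/2})\dd s$. Gr\"onwall's inequality gives $E(T)\le CN^{-q/2}$, with $C$ independent of $M$. This proves case (i). In the other two cases, it proves the estimate on the event $\{\tau=T\}$.

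\step{The exceptional event.} Now $p<q$ and $\{\tau<T\}\subseteq\{\rD_N\ge1\}$. By H\"older's inequality, Theorem \ref{thm:cbo} and \eqref{reg},
\begin{equation}\label{rest}
\Big(\EE\Big[\sup_{t\le T}|\Delta^{m,i}_t|^p\,\one_{\tau<T}\Big]\Big)^{1/p}\le CN^{\frac1q+8\sigma^2T}\,\PP(\rD_N\ge1)^{\frac1p-\frac1q}.
\end{equation}
In case (ii), Proposition \ref{prop:dev} gives $\PP(\rD_N\ge1)\le CMN^{1-q\vartheta}$ for every $\vartheta\in[\frac12,1)$. As $\vartheta\uparrow1$, the resulting exponent of $N$ in \eqref{rest} tends to
\[
1+8\sigma^2T-\frac{q-1}p<-\frac12,
\]
so it suffices to fix $\vartheta$ close to $1$. In case (iii), choose $\vartheta$ and $\eps$ in Proposition \ref{prop:dev} with $(1-\eps)\vartheta^2>\theta^2$. Then $\PP(\rD_N\ge1)\le Ce^{-(\log^2N)/C}$, and \eqref{rest} decays faster than any power of $N$.
\end{proof}

\section{Proof of Theorem \ref{thm:players}}\label{sec:players}

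\step{Upper bound.} Let $\theta<1$ and $\theta\vee\frac12<\vartheta<1$. For all small $\eps$ we have $M_N\Pi_N\to0$. By Proposition \ref{prop:dev}, $\rD_N\le CN^{\vartheta-1+\eps}$ with probability tending to one. Letting $\vartheta\downarrow\theta\vee\frac12$ and $\eps\downarrow0$ gives the upper bound.

\step{Reduction of the lower bound.} Apply the Berry--Esseen theorem to a coordinate of $\sM^1_0$ for which $\rho^1_0$ has variance at least $c_1/d$. It gives $\PP(\rD_N\le N^{-1/2-\eps})\to0$ for every $\eps>0$. So it suffices to prove that for each $0<\vartheta<\theta$ there is $b_0\in(0,1)$ with
\begin{equation}\label{lower}
\PP\big(\rD_N<b_0\wedge N^{\vartheta-1}\big)\to0.
\end{equation}
For $\theta>1$ one then takes $\vartheta=1$. Fix $\theta'\in(\vartheta,\theta)$, and then $\eps\in(0,\frac12)$ so small that
\[
\theta'':=\theta'\Big(\frac{1-\eps}{1+\eps}\Big)^2\qquad\text{satisfies}\qquad\delta:=(1-\eps)\theta''-\vartheta>0.
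\]
We look only at the first $M':=\lceil\exp(\theta'^2\log^2N/(2\sigma^2T))\rceil$ players. For large $N$ we have $M'\le M_N$.

\step{Some player has an outlier.} By the Paley--Zygmund inequality there is $c>0$ such that, for each $m$, some coordinate $k(m)$ of $X^{m,1}_0-\bu^m_0$ has modulus at least $c$ with probability at least $c$. Let $\mathsf P$ be the projection onto this coordinate for anisotropic noise, and the identity for isotropic noise. Put
\[
Y^m_t:=\mathsf P(X^{m,1}_t-\bu^m_0),\qquad v^m_t:=\mathsf P(u^m_t-\bu^m_0).
\]
By \eqref{reg}, $|\bu^m_t-\bu^m_0|\le C_2\sqrt t$. Let $\tau_m$ be the minimum of $T$ and the first time at which
\[
\eps|Y^m_t|\le b_0+C_2\sqrt t\qquad\text{or}\qquad|u^m_t-\bu^m_t|\ge b_0.
\]
Before $\tau_m$ we have $|v^m|\le\eps|Y^m|$, and It\^o's formula gives
\[
\dd\log|Y^m|\ge-2(\lambda+\sigma^2)\dd t+\dd n^m,\qquad\frac{\dd[n^m]}{\dd t}=\sigma^2\frac{|Y^m-v^m|^2}{|Y^m|^2}\in\sigma^2\big[(1-\eps)^2,(1+\eps)^2\big].
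\]
Here $n^m$ is a stochastic integral against $B^{m,1}$. Continue it after $\tau_m$ by the increments of one coordinate of $\sigma B^{m,1}$. The $n^m$ are then orthogonal, with infinite total quadratic variation. Knight's theorem \cite[Chapter V, Theorem 1.9]{RY}, applied conditionally on $\rF_0$, gives $n^m_t=W^m_{[n^m]_t}$, where the $W^m$ are independent Brownian motions that are independent of $\rF_0$.

Let $A:=(1+\eps)^2\sigma^2T$ and $K:=\theta'(\log N)/A$. The events
\[
\Omega_m:=\big\{|Y^m_0|\ge c,\ \ W^m_a\ge Ka-1\text{ for all }a\le A\big\},\qquad m\le M',
\]
are independent. By the Cameron--Martin formula,
\[
\PP(\Omega_m)\ge c\,e^{-K-K^2A/2}\,\PP\Big(\sup_{a\le A}|W^m_a|\le1\Big).
\]
Since $K^2A/2\le(1+\eps)^{-2}\log M'$ and $K=O(\log N)$, we get $M'\min_m\PP(\Omega_m)\to\infty$. So with probability tending to one, some $\Omega_m$ occurs. On $\Omega_m$,
\[
|Y^m_t|\ge c'N^{\theta''t/T}\quad\text{for }t\le\tau_m,\qquad c':=c\,e^{-1-2(\lambda+\sigma^2)T}.
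\]
Choose $b_0:=\eps c'/2$. For large $N$ we have $\eps c'N^{\theta''t/T}>b_0+C_2\sqrt t$ on all of $[0,T]$. Hence on $\Omega_m\cap\{\rD_N<b_0\}$ we have $\tau_m=T$, and
\begin{equation}\label{outlier}
|Y^m_t-v^m_t|\ge\tfrac12c'N^{\vartheta+\delta}\qquad\text{for }(1-\eps)T\le t\le T.
\end{equation}

\step{The outlier moves the mean.} Let $Z^m$ be coordinate $k(m)$ of the local martingale
\begin{multline*}
\frac\sigma N\sum_i\int_0^tD(X^{m,i}_s-u^m_s)\dd B^{m,i}_s\\
=(\sM^m_t-\bM^m_t)-(\sM^m_0-\bM^m_0)+\lambda\int_0^t\big((\sM^m_s-\bM^m_s)-(u^m_s-\bu^m_s)\big)\dd s.
\end{multline*}
The right side shows that $\sup_{t\le T}|Z^m_t|\le(2+\lambda T)\rD_N$. The left side shows that \eqref{outlier} implies $[Z^m]_T\ge N^{2(\vartheta-1+\delta)}/C$.

A Brownian motion stays in $[-x,x]$ up to time $a$ with probability at most $2e^{-a/x^2}$. By the Dambis--Dubins--Schwarz theorem, it follows that
\[
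\PP\big(\Omega_m\cap\{\rD_N<b_0\wedge N^{\vartheta-1}\}\big)\le2e^{-N^{2\delta}/C}.
\]
The sum of these bounds over $m\le M'$ tends to zero, because $\log M'=O(\log^2N)$. This proves \eqref{lower}, and with it the theorem. \qed

\end{document}
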